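\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\al}{\mathrm{al}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Planning with Participation Constraints\\ Is a Polynomial-Size Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em planning with participation constraints}, a principal controls a Markov decision process and must keep an agent's expected onward utility nonnegative after every history. Zhang, Cheng and Conitzer solved the finite-horizon problem in polynomial time by a search over Pareto frontier curves. We ask whether it also has a small linear program, as ordinary and constrained Markov decision processes do. We prove that it does: in every finite-horizon environment, the occupancy measures of the feasible policies form a polytope with an exact extended formulation of polynomial size. The formulations previously available have exponential size. The result extends to Stackelberg extensive-form correlated equilibria of two-player turn-taking stochastic games. The main obstacle is that optimality is naturally certified by comparing long numbers, and comparison matrices have exponential rank. We replace the comparisons by guesses, made at all scales at once, and pay for the wrong guesses with the suboptimality that they reveal.
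\end{abstract}

\section{Introduction}

{\em What can a provider deliver if its users are free to leave?}
Consider a subscription service deciding how often to grant discounts, upgrades and refunds in each situation. Its budget depends only on these overall frequencies. Whether users stay depends on much more. A user who has a bad month stays only if he expects to be compensated, so the provider must remember the bad month and direct later discounts to him. A table of frequencies is achievable only if it can be distributed over all possible histories so that nobody ever wants to cancel.

Zhang, Cheng and Conitzer~\cite{zcc-aaai,zcc-ec} model this as a Markov decision process (MDP) with two reward functions. A {\em principal} commits to a policy, and an {\em agent} leaves whenever his expected onward utility is negative. Optimal policies must be randomized and history-dependent, and there is one participation constraint for each of exponentially many histories. Nevertheless, an optimal policy can be found in polynomial time~\cite{zcc-ec}.

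For ordinary and constrained MDPs, more is true. The achievable tables of frequencies, or {\em occupancy measures}, are described by a small linear program~\cite{altman}. Such a description can be dualized, combined with side constraints, and used inside a larger model. An efficient algorithm does not imply that one exists: maximum-weight matchings can be found in polynomial time, yet every linear program for the matching polytope has exponential size~\cite{rothvoss}. This leads to our question:
\begin{quote}
\em Can the occupancy measures that are achievable under participation constraints be described exactly by polynomially many linear constraints, if auxiliary variables are allowed?
\end{quote}

\subsection{Our Results}

The answer is yes: {\em for all transition probabilities and agent's rewards, the achievable occupancy measures are the projection of a polyhedron of polynomial size} (Theorem~\ref{thm:main}). The polyhedron does not depend on the principal's rewards, which appear only as the linear objective. Neither the objective nor the participation constraints are relaxed. The same holds for state-dependent outside options and for Stackelberg correlation in turn-taking stochastic games, while the corresponding statement for deterministic policies is false (Section~\ref{sec:remarks}).

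We prove the theorem by finding a small nonnegative factorization of the matrix of optimality gaps. The natural decomposition of a gap compares the utility that a policy promises the agent with the utility that an optimal policy would promise. These numbers have polynomially many bits, so the terms of the decomposition have exponential rank. Rounding them does not give an exact formulation. We instead build a decomposition whose errors, at every scale, are dominated by the gap itself. Section~\ref{sec:overview} gives an overview.

As is usual for extension complexity, the theorem concerns the size of the linear program. We do not give a polynomial-time procedure that writes it down, and the polynomial is large.

\subsection{Related Work}

The closest work is that of Zhang, Cheng and Conitzer~\cite{zcc-ec}. We use their recursion for Pareto frontier curves and their description of an optimal policy through a rotating objective direction. That direction is the nondecreasing multiplier of recursive contract theory~\cite{marcet}. The same authors extended their algorithm to turn-taking stochastic games~\cite{zcc-games}. Approximation schemes based on discretized utilities appear in~\cite{zcc-aaai} and, for discounted processes, in recent work of Gan and Mandal~\cite{gan}. Their cost is polynomial in the inverse of the error. Exact linear programs for commitment and mediation are known for games in tree form~\cite{bosansky,mediator}, but the tree of an MDP is exponentially large. We know of no earlier subexponential formulation for our problem.

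We work with the factorization theorem of Yannakakis~\cite{yannakakis}, in the language of communication protocols~\cite{faenza}. A recent preprint~\cite{virtual} derives {\em virtual} extended formulations from efficient optimization algorithms. These express the optimum as a difference of two linear programs, whereas we obtain a single one.

Several ingredients have precedents. Formulations of size logarithmic in the precision go back to Ben-Tal and Nemirovski~\cite{bental}; see also Hrube\v{s}~\cite{hrubes}. Beimel and Weinreb~\cite{beimel} compare long sums through short windows of digits in monotone circuits. Lemma~\ref{lem:local} rests on shortest-path duality, as do formulations derived from dynamic programs~\cite{martin}. The weights in Lemma~\ref{lem:segments} use the fixed-share mixture of Herbster and Warmuth~\cite{herbster}.

\section{Preliminaries}

\subsection{Problem Setup}
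\label{sec:setup}

\paragraph{The environment.}
We use the model of~\cite{zcc-ec}. There are $n$ states and $m$ actions. State $1$ is initial and state $n$ is terminal. Playing $a$ in state $s<n$ gives the agent $r_A(s,a)\in[-1,1]$ and leads to $s'>s$ with probability $P(s,a,s')$. These numbers are multiples of $2^{-L}$, where $L\ge1$. A policy maps each history and current state to a distribution over actions. It is {\em feasible} if the agent's expected onward utility is nonnegative at every history-state pair. As in~\cite{zcc-ec}, we assume that a feasible policy exists.\footnote{If constraints are imposed only at reachable histories, first delete, from later states to earlier ones, every state with no feasible continuation and every action that may lead to a deleted state.}

\paragraph{The polytope.}
The occupancy measure $x$ of a policy lists the probability $x(s,a)$ that it visits $s$ and plays $a$ there. Let $\cK$ be the set of occupancy measures of feasible policies. It is a polytope, because participation constraints are linear in the probabilities of histories. For a real reward vector $r$ of the principal, let
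\[
\OPT(r)=\max_{x\in\cK}r\cdot x,\qquad \gap(x,r)=\OPT(r)-r\cdot x.
\]
An {\em extended formulation} of $\cK$ is a system of linear constraints in $x$ and auxiliary variables whose projection to $x$ is $\cK$.

Suppose that $\gap(x,r)=\sum_{j=1}^kF_j(x)G_j(r)$ for all vertices $x$ and all $r$, with $F_j,G_j\ge0$. Then
\begin{equation}\label{eq:lp}
w\in\mathbb{R}^k_{\ge0},\qquad r\cdot x+\sum_{j=1}^kG_j(r)\,w_j=\OPT(r)\quad\text{for all }r
\end{equation}
is an extended formulation~\cite{yannakakis}. Indeed, its projection is convex, contains the vertices of $\cK$, and satisfies every inequality $r\cdot x\le\OPT(r)$. All but at most $nm+k$ of the equations are redundant.

\paragraph{Protocols.}
We give the vertex $x$ to Alice and the reward vector $r$ to Bob. Both know the environment, and either may hold additional private indices. A quantity is {\em easy} if a deterministic protocol with $O(\log(nmL))$ bits makes it known to both. We write $F\succeq G$ if $F-G$ is a sum of $\poly(n,m,L)$ products of a nonnegative function of Alice's input and a nonnegative function of Bob's input. Our goal is $\gap\succeq0$. We use three rules.
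\begin{itemize}
\item Polynomially many relations may be added.
\item It suffices to prove a relation separately for each transcript of an $O(\log(nmL))$-bit protocol, since transcripts partition the inputs into polynomially many product sets. In particular, every nonnegative function of an easy quantity is $\succeq0$.
\item A relation may be summed over a private index of one party, with nonnegative weights known to that party, {\em however many values the index takes}. This changes only that party's factors.
\end{itemize}
The rules are nested only a constant number of times. All integrals over Bob's indices are integrals of step functions, and hence finite sums.

\subsection{Why the Natural Formulations Are Large}

Auxiliary variables are necessary even when the horizon is three.

\begin{example}
The initial state leads with equal probability to a bad state, where the agent receives $-1/2$, and a good state, where he receives $0$. Both lead uniformly to one of $k$ final states, where $k$ is a power of two. There the principal gives the agent $0$ or $1$. Let $y_j\in[0,2]$ be $2k$ times the occupancy of giving $1$ in final state $j$. It is best to direct gifts to the bad history, so $y$ is achievable if and only if $\sum_j\min\{1,y_j\}\ge k/2$. Each set $T$ with $|T|>k/2$ yields a facet $\sum_{j\in T}y_j\ge|T|-k/2$.
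\end{example}

The two standard choices of auxiliary variables also fail. One uses a variable for every history. The other adds the utility promised to the agent to the state, and this utility takes exponentially many values. An optimal policy for one given $r$ needs only $O(n)$ promises per state, but which promises it needs depends on $r$.

\subsection{Pareto Frontier Curves and Their Slopes}

Fix $r$. The Pareto frontier curve $f_s$ maps the agent's onward utility in state $s$ to the largest onward utility of the principal, subject to all constraints {\em after} $s$. It is concave and piecewise linear. For a {\em level} $\lambda\ge0$, let
\[
W_s(\lambda)=\max_u\,(\lambda u+f_s(u)),\qquad V_s(\lambda)=\max_{u\ge0}\,(\lambda u+f_s(u)).
\]
Thus $V_n=0$ and $\OPT(r)=V_1(0)$. By~\cite[Lemma~2]{zcc-ec},
\begin{equation}\label{eq:bellman}
W_s=\max_aQ_{s,a},\qquad\text{where}\quad Q_{s,a}(\lambda)=r(s,a)+\lambda r_A(s,a)+\sum_{s'}P(s,a,s')V_{s'}(\lambda).
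\end{equation}
These functions are convex and piecewise linear. Their derivatives are taken from the right unless we say otherwise. Since $W_s'(\lambda)$ is the largest maximizer in the definition of $W_s(\lambda)$, concavity of $f_s$ gives
\begin{equation}\label{eq:slopes}
V_s'=\max\{0,W_s'\}.
\end{equation}
By backward induction, all slopes are multiples of $2^{-nL}$ in $[-n,n]$. From now on we multiply $r_A$ by $2^{nL}$, which leaves $\cK$ unchanged and makes all slopes integers.

Bob fixes $\Lambda>0$ with $W_s'(\Lambda)\ge0$, and hence $V_s(\Lambda)=W_s(\Lambda)$, for all $s$. This is possible because a feasible policy exists. His levels range over $[0,\Lambda)$, as do integrals without limits. We write $y_+=\max\{y,0\}$, and logarithms are binary.

\section{Our Formulation and Analysis}

\begin{theorem}\label{thm:main}
For every environment with $n$ states, $m$ actions and $L$-bit transition probabilities and agent's rewards, the polytope $\cK$ has an extended formulation with $\poly(n,m,L)$ variables and constraints.
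\end{theorem}

We first explain the idea, then present a general tool and some consequences. The proof is in Section~\ref{sec:proof}.

\subsection{Overview of the Construction}
\label{sec:overview}

\paragraph{A potential of high rank.}
Alice runs a policy with occupancy measure $x$ and knows the utility $u$ that it currently promises. Bob knows the slope $b(\lambda)$ of the current value function. The potential $\int(u-b(\lambda))_+\,d\lambda$ splits the gap into nonnegative terms, one for each step of the process. This is not a small factorization, because the matrix $(u-b)_+$ is triangular and has exponential rank. On the other hand, $u-b$ has rank two. Only its sign is expensive.

\paragraph{Remembering signs.}
We work at polynomially many scales. Whenever $u$ is small relative to a scale, Alice can afford to send it with the precision of that scale. Bob then learns either the sign of $u-b(\lambda)$ or that there is a near tie. The parties keep this answer until $u$ is small again. The remembered sign may become wrong, so we move the kink of the potential away from the remembered side. We also let the kink drift back slowly, which pays for the errors caused by outdated signs.

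\paragraph{Guessing after a tie.}
After a tie, Bob assumes that $u$ stays close to his own slopes. He can then recover its leading digits from a few lower ones. A wrong guess exposes an {\em alarm}: two numbers that were close have moved far apart, which cannot happen if $x$ is optimal for $r$.

\paragraph{Paying for wrong guesses.}
For each possible alarm we consider two variants of the potential, which break the earlier tie in opposite directions when that alarm occurs. Breaking a tie costs very little. Once the numbers have moved apart, one of the two variants gains much more. Summed over all variants, these gains exceed all errors, and the factorization is exact.

\subsection{Handling Long Numbers}

The following tool turns ordinary inequalities into relations $\succeq$. Suppose each party holds $O(1)$ numbers, all multiples of $2^{-H}$ in $[-2^H,2^H)$, where $H$ is polynomially bounded. Fix $O(1)$ linear forms with constant integer coefficients, including the numbers themselves, such that each form involves the numbers of only one party. The {\em digit of $y$ in place $e$} is $\fl{y/2^e}\bmod2$.

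Let $R$ be a polynomially bounded power of two that is large compared with the coefficients. Some places carry {\em labels}, which are easy quantities with $O(1)$ possible values. There are $O(1)$ labels in any $\log R$ consecutive places. The {\em window} at place $e\in\{-H,\dots,H\}$ consists of
\begin{itemize}
\item for each form $y$, the residue of $\fl{y/2^e}$ modulo $R$ and its truncation to $[-R,R]$;
\item the labels in places $e,\dots,e+\log R$.
\end{itemize}
Every window is easy. A {\em configuration} is an arbitrary assignment of values to the numbers and labels. A condition is {\em local} if it depends on one window. For example, the sign of a form is determined by the lowest window, and a number can be fixed to a public constant by local conditions. A function is {\em additive} if it is a sum over places $e$ of a function $F_e$ of the window at $e$.

\begin{lemma}\label{lem:local}
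Suppose the parties' inputs satisfy a collection of local conditions, and an additive function $F$ is nonnegative on every configuration satisfying these conditions. Then $F\succeq0$.
\end{lemma}
\begin{proof}
Take two configurations with the same window at $e$. Splice them by taking the digits and labels in places $\ge e$ from the first, and the rest from the second. For a form $y=\sum_jc_jy_j$, the carry $\fl{y/2^e}-\sum_jc_j\fl{y_j/2^e}$ depends only on the lower digits. It is bounded by a constant and determined modulo $R$ by the window, so it is the same in both configurations. Hence the spliced configuration has the windows of the first in places $\ge e$. It has the windows of the second in places $\le e$, since these are determined by the window at $e$ and the lower digits and labels.

Build a layered graph whose vertices are the windows, and whose edges are the pairs of consecutive windows, of configurations satisfying the conditions. Give a window $w$ in layer $e$ the weight $F_e(w)$. By splicing, every path through all layers comes from such a configuration, so it has nonnegative weight. Let $d_e(w)$ be the least weight of a path from layer $H$ to $w$. For the actual windows $w_e$,
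\[
F=d_{-H}(w_{-H})+\sum_{e<H}\bigl(d_{e+1}(w_{e+1})+F_e(w_e)-d_e(w_e)\bigr).
\]
Each term is a nonnegative function of at most two windows.
\end{proof}

\subsection{Remarks and Extensions}
\label{sec:remarks}

\paragraph{State-dependent outside options.}
Suppose the agent's onward utility in state $s$ must be at least $\vartheta(s)$, given in binary, with $\vartheta(n)=0$. Replacing $r_A(s,a)$ by $r_A(s,a)-\vartheta(s)+\sum_{s'}P(s,a,s')\vartheta(s')$ lowers each onward utility by exactly $\vartheta(s)$. After rescaling, Theorem~\ref{thm:main} applies.

\paragraph{Turn-taking stochastic games.}
Consider a two-player finite-horizon turn-taking game with nonnegative rewards. By~\cite[Theorem~1]{zcc-games}, the leader's value in a Stackelberg extensive-form correlated equilibrium is her optimal utility subject to the following constraint. In each follower state $s$, the follower's onward utility, given the history and the recommended action, is at least his punishment value at $s$. That value is found by backward induction and does not depend on the leader's rewards. Inserting a state between choosing and executing each action turns these constraints into state-dependent outside options. So one polynomial-size feasible region gives the Stackelberg value for all rewards of the leader.

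\paragraph{Deterministic policies.}
In the environment of~\cite[Claim~1]{zcc-ec}, the convex hull of the occupancy measures of deterministic feasible policies is affinely isomorphic to an arbitrary knapsack polytope. Some knapsack polytopes have superpolynomial extension complexity~\cite{pokutta}. Randomization is therefore essential to Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsubsection*{Splitting the process into simple steps}

Let $b,b'$ be integer-valued step functions on $[0,\Lambda)$. Here and below, primes on $b$, $u$ and $h$ denote successors. A {\em move} from $b$ to $b'$ is a partition of $[0,\Lambda)$ into finitely many intervals on which both are constant, with some intervals matched in pairs. In a pair $(C_1,C_2)$, the interval $C_1$ lies to the left of $C_2$, we have $b(C_1)\le b(C_2)$, and for some integers $e_1,e_2\ge0$,
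\[
b'=b-2^{e_1}\text{ on }C_1,\qquad b'=b+2^{e_2}\text{ on }C_2,\qquad 2^{e_1}|C_1|=2^{e_2}|C_2|.
\]
The {\em price} of the move is the integral of $(b'-b)_+$ over the unmatched intervals.

\begin{lemma}\label{lem:moves}
There are $6nL$ consecutive moves from $W_s'$ to $Q_{s,a}'$ with total price at most $W_s(0)-Q_{s,a}(0)$. All intermediate functions lie pointwise between $W_s'$ and $Q_{s,a}'$.
\end{lemma}
\begin{proof}
Drop the subscripts and let $c=W(0)-Q(0)$. Call $(W'-Q')_+\,d\lambda$ the falling mass and $(Q'-W')_+\,d\lambda$ the rising mass. Since $W\ge Q$, the rising mass of each $[0,\lambda]$ exceeds its falling mass by at most $c$. Leave the first $c$ units of rising mass unmatched (all of it, if there is less), and match the rest with falling mass from left to right. This gives finitely many pairs $(C_1,C_2)$, with $C_1$ to the left of $C_2$, in which the function must fall by $\ell_1$ on $C_1$ and rise by $\ell_2$ on $C_2$, and $\ell_1|C_1|=\ell_2|C_2|$. The value on $C_1$ starts no higher than that on $C_2$, since $W'$ is nondecreasing, and it stays so.

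All unmatched levels reach their targets in the first move, at price at most $c$. In each move and for each pair, let $2^{e_1}$ and $2^{e_2}$ be the leading bits of $\ell_1$ and $\ell_2$. Shift all of one interval, and a balancing part of the other, by these amounts. The remaining masses are equal and can be matched again. In each new pair, the total number of ones in the binary expansions of $\ell_1$ and $\ell_2$ is smaller. It is initially at most $6nL$.
\end{proof}

\begin{lemma}\label{lem:chain}
There is an integer $4\le N\le\poly(n,m,L)$ and a fixed set of at most $N$ {\em positions} with the following property. Bob can assign an integer-valued step function $b$ to each position. Alice can build a rooted acyclic Markov chain with nodes in $[N]$, and assign a position and an integer $u$ to each node. Always $|u|,|b|<2^N$, and every transition has probability at least $2^{-N-1}$. Terminal nodes have $u=b=0$. The step from any other node has one of four types.
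\begin{itemize}
\item {\em Coin.} There are two equally likely transitions, with $u'+u''=2(u-c)$ and $b'+b''=2(b-c)$ for an integer $c$ determined by the position. The price is $0$.
\item {\em Check.} There is one transition, with $u'=u\ge0$ and $b=\max\{0,b'\}$, where $b'$ is nondecreasing and right-continuous. The price is $-\int(b-b')$. The successor is called {\em checked}, and is entered only by check steps.
\item {\em Lottery.} The node is checked, $u=0=\bE[u']$, and $b'=b$. The price is $0$.
\item {\em Move.} There is one transition, $u'=u$, and Bob has a move from $b$ to $b'$. The price is that of the move.
\end{itemize}
Moreover, summing over all paths $h$ from the root to a nonterminal node,
\begin{equation}\label{eq:prices}
\gap\succeq\sum_h\Pr[h]\,\price(h),
\end{equation}
where $\price(h)$ is the price of the step leaving the end of $h$.
\end{lemma}
\begin{proof}
Alice picks rewards for which $x$ is the unique optimum, and denotes their value functions by $\tilde V,\tilde W,\tilde Q$. She uses the policy of~\cite{zcc-ec}, which we restate in terms of slopes. Its memory is a one-sided level $\xi=\lambda^+$ or $\lambda^-$, initially $0^+$. Derivatives at $\xi$ are taken on the indicated side. Let $\lambda_s$ be the least $\lambda$ with $\tilde W_s'(\lambda^+)\ge0$. In state $s$, if $\tilde W_s'(\xi)<0$, she replaces $\xi$ by a random element of $\{\lambda_s^-,\lambda_s^+\}$ so that $\bE[\tilde W_s'(\xi)]=0$. She then plays an action with $\tilde Q_{s,a}=\tilde W_s$ near $\xi$, on the indicated side.

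By backward induction, arriving in $s$ with memory $\xi=\lambda^\pm$ gives the agent $\tilde V_s'(\xi)$ and the principal $\tilde V_s(\lambda)-\lambda\tilde V_s'(\xi)$. If the memory is kept, this follows from~\eqref{eq:bellman}, as $\tilde V_s$ and $\tilde W_s$ have the same value and slope at $\xi$. Otherwise the agent gets $0=\tilde V_s'(\xi)$ and the principal gets $\tilde W_s(\lambda_s)=\tilde V_s(\lambda_s)=\tilde V_s(\lambda)$, by~\eqref{eq:slopes}. Conditioning on the history alone averages nonnegative onward utilities, so the policy is feasible. (At unreachable histories, use a policy that is optimal for the agent.) It earns $\tilde V_1(0)$, so its occupancy measure is $x$.

We split a visit to $s$ into positions as follows. On arrival, $b=V_s'$ and $u=\tilde V_s'(\xi)$. A check step changes $b$ to $W_s'$. Next, a lottery, or a trivial move if the memory is kept, selects the action $a$. Now $u=\tilde Q_{s,a}'(\xi)$ for the current memory. The moves of Lemma~\ref{lem:moves} then change $b$ to $Q_{s,a}'$. Finally, coin steps reveal the digits of a uniform $L$-bit number until its comparison with the cumulative transition probabilities determines the next state. At most $n$ prefixes of each length are undecided, and each is a position. At such a position, $b$ and $u$ are the conditional expectations of $V_{s'}'$ and $\tilde V_{s'}'(\xi)$, which are integers. The first coin is always tossed and has $c=r_A(s,a)$; the others have $c=0$.

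A node is a position together with one of $O(n)$ memories. Lottery probabilities have denominators below $2^{N+1}$. By flow conservation,
\[
\gap=\sum_{s,a}x(s,a)\bigl(V_s(0)-Q_{s,a}(0)\bigr)=\sum_{s,a}x(s,a)\Bigl(W_s(0)-Q_{s,a}(0)-\int(V_s'-W_s')\Bigr).
\]
By Lemma~\ref{lem:moves}, each bracket exceeds the total price of the corresponding steps by a nonnegative number known to Bob. This gives~\eqref{eq:prices}.
\end{proof}

From now on a {\em path} is a path from the root of this chain, and its $u$ and $b$ are those of its last node. We write $\Delta=u-b(\lambda)$. Set
\[
D=6N^4,\qquad J=3N^2,\qquad \phi=\frac1{2J+3},\qquad \eta=\frac1{8N}.
\]
A {\em test} is a tuple $(i,v,p,e,k)$ with $i\in[J]$, $v\in[N]$, $p\in\{\phi,1-\phi\}$, and integers $-2N^2\le e\le k\le N+2$. A {\em scenario} is a test together with a sign $\sigma\in\{-1,1\}$. Let $\Omega$ be the number of scenarios. Let $M$, $1/\tau$ and $\rho$ be the least powers of two with
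\begin{equation}\label{eq:parameters}
M\ge8ND,\qquad \frac1\tau\ge\frac{100D}{\phi\eta},\qquad \rho\ge\max\Bigl\{\frac{3M}\tau,\ \frac{10^4\,\Omega JND}{\phi\eta}\Bigr\}.
\end{equation}
All of these are polynomial in $N$.

\subsubsection*{Weights and segments}

Precision must be measured relative to how rare a path is. Alice therefore gives each path a weight $g(h)$. For each {\em scale} $i\in[J]$ she also designates {\em restarts}, namely the root and some paths that end in checked nodes. A {\em segment} $\Sigma$ of scale $i$ consists of a restart $h_\Sigma$ and all its extensions that contain no later restart of that scale. The segments of each scale partition the paths.

\begin{lemma}\label{lem:segments}
Alice can choose the weights $g(h)\in[2^{-2N^2},1]$ and the restarts as follows.
\begin{enumerate}
\item[(a)] $g$ is a martingale, and $g(h')\ge g(h)/D$ whenever $h'$ extends $h$.
\item[(b)] A path $h$ ending in a checked node is a restart of scale $i$ if $u\le4\rho^ig(h)$, and only if $u\le16ND\rho^ig(h)$. In particular, a restart of one scale is a restart of all larger scales.
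\item[(c)] For $h\in\Sigma$, let $\mathcal T$ be the set of paths $\tilde h\in\Sigma$ that end in the same node as $h$ and satisfy $g(\tilde h)\le2ND\,g(h)$. Then
\[
\sum_{\tilde h\in\mathcal T}\Pr[\tilde h]\,g(\tilde h)\ge\frac{\Pr[h_\Sigma]\,g(h_\Sigma)}{2D}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a node $w$ and a power of two $\kappa$. We define {\em blocked} nodes in topological order. Let $\mathcal E_v$ be the event that the chain started at $w$ reaches $v$ with no earlier blocked node, and let $\pi_v$ be its probability. Block $v\ne w$ if it is checked and $\pi_vu_v\le\kappa$. Each nonzero $\pi_vu_v$ lies in $[2^{-N^2},2^N]$, so at most $2N^2$ blocked sets arise as $\kappa$ varies. Conditioning on an event $\mathcal E_v$ of positive probability thus gives at most $2N^3$ distributions of continuations from $w$. They include the unconditioned one, for $v=w$.

Define a second random path as follows. At the root, pick one of its distributions uniformly, draw a continuation from it, and start following this continuation. At each later node, with probability $1/N$, discard it and draw a new one in the same way from that node. Let $\widetilde{\Pr}$ be the resulting law and put $g(h)=2^{-N^2}\widetilde{\Pr}[h]/\Pr[h]$. This is a martingale, and $g\le1$ because $\Pr[h]\ge2^{-N^2}$.

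Suppose $h_0$ ends in $w$, and $h$ extends $h_0$ to $v$ within $\mathcal E_v$. Given $h_0$, the probability of drawing from the distribution for $\mathcal E_v$ and never discarding the result is at least $\frac1N\cdot\frac1{2N^3}\cdot\frac13=\frac1D$. Hence
\begin{equation}\label{eq:weight}
g(h)\ge\frac{g(h_0)}{D\pi_v}.
\end{equation}
The same argument with the unconditioned distribution gives (a), and so $g\ge2^{-N^2}/D\ge2^{-2N^2}$.

Given a restart $h_0$ of scale $i$ ending in $w$, take $\kappa\in[8N\rho^ig(h_0),16N\rho^ig(h_0))$. The next restart is the first proper extension $h$ whose last node is either blocked, or checked with $u\le4\rho^ig(h)$. For a blocked node, \eqref{eq:weight} gives $u\le\kappa/\pi_v\le16ND\rho^ig(h)$. This proves (b), as $\rho\ge4ND$.

For (c), let $h_0=h_\Sigma$, let $h$ end in $v$, and extend $h_0$ to $v$ at random, conditioned on $\mathcal E_v$. If the extension visits a node $v'$, then by the Markov property its prefix up to $v'$ has the law conditioned on $\mathcal E_{v'}$. The expected weight of this prefix is at most $g(h_0)/\pi_{v'}$, by the definition of $g$. By Markov's inequality and a union bound, with probability at least $1/2$ every such prefix has weight at most $2Ng(h_0)/\pi_{v'}$. In that case, each checked node $v'\ne w$ on the extension has $u_{v'}>\kappa/\pi_{v'}$, which is at least $4\rho^i$ times the weight of the prefix. So the extension stays in $\Sigma$. Its weight is at most $2Ng(h_0)/\pi_v\le2ND\,g(h)$, so it lies in $\mathcal T$. Thus $\mathcal T$ has probability at least $\Pr[h_0]\pi_v/2$, and~\eqref{eq:weight} gives (c).
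\end{proof}

Let $\mu_0(h)$ be the power of two in $[g(h),2g(h))$, and let $\mu_i(h)=\rho^i\mu_0(h)$ be the {\em unit} of scale $i$. Units are easy, $\mu_0\le1$, and $\mu_J\ge2^N$.

\subsubsection*{Ties, alarms and remembered signs}

Let $\Sigma$ be a segment of scale $i$ that does not start at the root. At $h_\Sigma$, define
\[
\delta_i(\lambda)=\fl{u/(\tau\mu_i)}-\fl{b(\lambda)/(\tau\mu_i)}.
\]
By Lemma~\ref{lem:segments}(b), the first term lies in $[0,\rho]$, so Alice can send it. The function $\delta_i$ is nonincreasing. So there are $\alpha\le\beta$ with $\delta_i\ge2$ on $[0,\alpha)$, $|\delta_i|\le1$ on $[\alpha,\beta)$, and $\delta_i\le-2$ on $[\beta,\Lambda)$. On these three ranges, respectively,
\begin{equation}\label{eq:reading}
\Delta>\tau\mu_i,\qquad|\Delta|<2\tau\mu_i,\qquad\Delta<-\tau\mu_i\qquad\text{at }h_\Sigma.
\end{equation}
The {\em tie interval} is $I_\Sigma=[\alpha,\beta)$, its width is $\omega_\Sigma=\beta-\alpha$, and the {\em widened interval} is $\hat I_\Sigma=[\alpha-i\omega_\Sigma,\beta+i\omega_\Sigma)$. For segments starting at the root, put $\alpha=\beta=0$.

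Suppose $\omega_\Sigma>0$. For a node $v$ and $p\in\{\phi,1-\phi\}$, let $y(\Sigma,v,p)$ be the least integer $y$ such that $b_v\le y$ on more than a $p$ fraction of $I_\Sigma$. Bob uses this quantile to guess $u$. Let $\dec_e(u,y)$ be the unique $\hat u\equiv u\pmod{2^{e+2}}$ with $\fl{\hat u/2^e}-\fl{y/2^e}\in\{-1,0,1,2\}$. Bob can compute $\fl{\hat u/2^e}$ from two digits of $u$. We have
\begin{equation}\label{eq:decoding}
|u-y|\le2^e\ \Longrightarrow\ \hat u=u,\qquad\qquad|u-y|\ge3\cdot2^e\ \Longrightarrow\ \hat u\ne u.
\end{equation}
If $\hat u\ne u$ then $e\le N$. So in all cases $|\hat u|<2^{N+2}$, and any two distinct numbers among $u$ and its guesses differ in a place $k\le N+2$.

A test $(i,v,p,e,k)$ is an {\em alarm} of a segment $\Sigma$ of scale $i$ if
\begin{itemize}
\item $\omega_\Sigma>0$, and some $h\in\Sigma$ ends in $v$ and has $M\mu_i(h)=2^e$; and
\item $u_v$ and $\dec_e(u_v,y(\Sigma,v,p))$ have different digits in place $k$.
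\end{itemize}
Whether a given test is an alarm of $\Sigma$ is easy. Let $\al(\Sigma)$ be the number of alarms, let $i(\Sigma)$ be the scale, and put
\[
Y=\sum_\Sigma\al(\Sigma)\,\omega_\Sigma\,\rho^{i(\Sigma)}\Pr[h_\Sigma]\,g(h_\Sigma).
\]
Then $Y\succeq0$. We will measure all gains and losses against $Y$.

Now fix a scenario, with sign $\sigma$. A segment is {\em broken} if the scenario's test is one of its alarms. For a path $h$ and a level $\lambda$, let $\Sigma_i$ be the segment of scale $i$ containing $h$, and define the {\em remembered sign} $\theta_i$ as follows.
\begin{itemize}
\item If $\Sigma_i$ is not broken, $\theta_i$ is $1$ to the left of $\hat I_{\Sigma_i}$, $0$ inside it, and $-1$ to its right.
\item If $\Sigma_i$ is broken, $\theta_i$ is $1$ to the left of $I_{\Sigma_i}$, $\sigma$ inside it, and $-1$ to its right. The levels inside are called {\em exposed}.
\end{itemize}
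Each $\theta_i$ is easy and nonincreasing in $\lambda$. Exposure occurs only at the scale of the scenario's test.

\subsubsection*{The potential}

For $z>0$, the ideal potential at $(h,\lambda)$ is
\[
\Psi(z)=\max\{\Delta-zA,\,-zB\},\qquad\text{where}\quad A=\sum_{i:\,\theta_i=-1}\rho^i,\quad B=\sum_{i:\,\theta_i=1}\rho^i.
\]
It is jointly convex in $(\Delta,z)$ and nonincreasing in $z$. The difference of its two branches is $X=\Delta+z(B-A)$, and $\Psi=X_+-zB$.

We approximate $\Psi$ by an additive function. Let
\[
\Delta_i=\mu_i\bigl(\fl{u/\mu_i}-\fl{b/\mu_i}\bigr),\qquad d_i=\Delta_{i-1}-\Delta_i.
\]
Then $\Delta_0=\Delta$, and $d_i/\mu_{i-1}$ is the difference of two base-$\rho$ digits, so $|d_i|<\mu_i$. Let $\clip$ denote truncation to $[-2,2]$. The numbers $q_i=\clip(\Delta_i/\mu_i)$ would satisfy
\begin{equation}\label{eq:recursion}
q_{i-1}=\clip(\rho q_i+d_i/\mu_{i-1}),
\end{equation}
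but they are not easy, so we use guesses instead. Put $\theta_{J+1}=0$ and $\hat u_{J+1}=u$. For $i\le J$ with $\theta_i=0$, put $\hat u_i=\dec_e(u,y(\Sigma_i,v,\phi))$, where $2^e=M\mu_i(h)$ and $v$ is the last node of $h$. For $1\le i\le J+1$ define the easy quantities
\[
q_{i-1}=\begin{cases}2\theta_i&\text{if }\theta_i\ne0,\\ \clip\bigl(\fl{\hat u_i/\mu_{i-1}}-\fl{b/\mu_{i-1}}\bigr)&\text{if }\theta_i=0.\end{cases}
\]
Scale $i\in[J]$ is {\em flagged} if $\theta_i=0$ and, in addition, $\theta_{i+1}\ne0$ or~\eqref{eq:recursion} fails. With $\gamma_i=d_i+z\theta_i\rho^i$, let
\[
\psi(z)=(\Delta_J)_++\sum_{i=1}^J\bigl((q_i\mu_i+\gamma_i)_+-(q_i\mu_i)_+\bigr)-zB,\qquad \err=8\sum_{i\text{ flagged}}\mu_{i-1}.
\]
We write $\overline z=z+2\mu_0/\rho$ and $\underline z=z-2\mu_0/\rho$.

\begin{lemma}\label{lem:sandwich}
Let $\mu_0/4\le z\le\mu_0$. For all integers $u,b$ and arbitrary $\theta_i\in\{-1,0,1\}$ and $q_i\in\{-2,\dots,2\}$, subject only to $\theta_{J+1}=0$, $q_J=\clip(\Delta_J/\mu_J)$, and $q_{i-1}=2\theta_i$ whenever $\theta_i\ne0$,
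\[
\Psi(\overline z)-\err\le\psi(z)\le\Psi(\underline z)+\err.
\]
\end{lemma}
\begin{proof}
Note that $|\gamma_i|\le2\mu_i$. Let $f$ be the largest flagged scale, or $1$ if there is none. Let $j\ge f$ be least such that $\theta_i=0$ for all $i>j$. By~\eqref{eq:recursion}, $q_i=\clip(\Delta_i/\mu_i)$ for all $i\ge j$. So $(\Delta_J)_+$ and the terms with $i\ge j$ telescope to
\[
(\Delta_j+\gamma_j)_+=\Bigl(X-\sum_{i<j}\gamma_i\Bigr)_+.
\]
Since no scale above $f$ is flagged, $\theta_i\ne0$ for $f<i\le j$. So for $f\le i<j$, term $i$ equals $\gamma_i$ if $\theta_{i+1}=1$ and $0$ if $\theta_{i+1}=-1$. Let $\Gamma^+$ and $\Gamma^-$ be the sums of $\gamma_i$ over these two groups. Then $|\Gamma^+|\le2\mu_0B/\rho$ and $|\Gamma^-|\le2\mu_0A/\rho$. Finally, $\sum_{i<f}|\gamma_i|\le\err/2$. Hence $\psi(z)$ is within $\err$ of
\[
(X-\Gamma^+-\Gamma^-)_++\Gamma^+-zB=\max\{\Delta-zA-\Gamma^-,\,-zB+\Gamma^+\},
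\]
which lies between $\Psi(\overline z)$ and $\Psi(\underline z)$.
\end{proof}

For a path $h$ with $t$ steps, let $z_\vin$ and $z_\vout$ be the multiples of $\mu_0/\rho$ nearest to $(1-(4t+1)\eta)g(h)$ and $(1-(4t+3)\eta)g(h)$. They are easy. Since $3\mu_0/\rho\le\eta g/2$ and $g$ is a martingale,
\begin{equation}\label{eq:drift}
\frac{\mu_0}4\le\underline z_\vout\le\overline z_\vin\le\mu_0,\qquad \underline z_\vin-\overline z_\vout\ge\frac{\eta\mu_0}2,\qquad \bE[\overline z_\vin(h')\mid h]\le\underline z_\vout(h),
\end{equation}
where $h'$ is the random one-step extension of $h$. Let $\psi_\vin=\psi(z_\vin)$ and $\psi_\vout=\psi(z_\vout)$. At each level, define the {\em drift term} and the {\em step term}
\begin{align*}
G(h)&=\psi_\vout(h)-\psi_\vin(h)+2\err(h),\\
T(h)&=\bE[\psi_\vin(h')+\err(h')\mid h]-\psi_\vout(h)+\err(h).
\end{align*}

\subsubsection*{Steps, errors and gains}

We apply Lemma~\ref{lem:local} with $R=\rho^3$. The parties first exchange the positions, units and values of $z$ involved. The labels are the $\theta_i$ and $q_i$, attached to place $\log\mu_i$. We always impose, as local conditions, the hypotheses of Lemma~\ref{lem:sandwich} and $u,b\in[-2^N,2^N)$. Then $\psi$, $\err$ and both branches of $\Psi$ are additive. This remains true for a path and its successors together, except at a lottery, because their units differ by a factor of at most $2D$. So in each application it suffices to list the remaining local conditions and to verify an inequality for $\Psi$.

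\begin{lemma}\label{lem:steps}
In every scenario, $G(h)\succeq0$ for all paths, $\psi_\vin+\err\succeq0$ at the root, and $\err-\psi_\vout\succeq0$ at terminal nodes. For nonterminal $h$,
\[
\price(h)+\int T(h)\succeq-\mathrm{loss}(h),
\]
where $\mathrm{loss}(h)=3\tau\mu_i(h_\Sigma)\,\omega_\Sigma$ if the step from $h$ starts a broken segment $\Sigma$ of scale $i$, and $\mathrm{loss}(h)=0$ otherwise.
\end{lemma}
\begin{proof}
We have $G\ge\Psi(\overline z_\vout)-\Psi(\underline z_\vin)\ge0$. At the root all remembered signs are $-1$, so $B=0$ and $\Psi\ge0$. At a terminal node $u=b=0$, so $\Psi\le0$. These conditions are local, which proves the first three claims. For the last, Lemma~\ref{lem:sandwich} gives $T\ge\bE[\Psi_{h'}(\overline z_\vin)]-\Psi_h(\underline z_\vout)$. Remembered signs change only at check steps.

{\em Coin.} The two linear equations of Lemma~\ref{lem:chain} are local and give $\bE[\Delta']=\Delta$. Convexity, monotonicity in $z$, and~\eqref{eq:drift} give $T\ge0$, so $T\succeq0$.

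{\em Move.} By~\eqref{eq:drift} we may compare both ideal potentials at $z=\overline z_\vin(h')$. At an unmatched level, Bob announces the sign of $b'-b$. Then $T+(b'-b)_+$ is additive, and it is nonnegative because $\Psi$ is nondecreasing and $1$-Lipschitz in $\Delta$.

For levels $\lambda_1\in C_1$ and $\lambda_2\in C_2$ in a matched pair, Bob announces $e_1$ and $e_2$. The local conditions are the two shifts, $b(\lambda_1)\le b(\lambda_2)$, and $\theta_i(\lambda_1)\ge\theta_i(\lambda_2)$ for all $i$. They imply $X_1\ge X_2$ for the values of $X$ before the move. Convexity gives
\[
2^{-e_1}\bigl((X_1+2^{e_1})_+-(X_1)_+\bigr)\ge2^{-e_2}\bigl((X_2)_+-(X_2-2^{e_2})_+\bigr).
\]
Hence $2^{-e_1}T(\lambda_1)+2^{-e_2}T(\lambda_2)\succeq0$. Averaging over $C_1\times C_2$ and multiplying by $2^{e_1}|C_1|$ gives $\int_{C_1\cup C_2}T\succeq0$.

{\em Check.} Alice announces the $j\in\{0,\dots,J\}$ such that exactly the scales above $j$ restart at $h'$. The parties determine the sign of $b'$ and whether the level is exposed in a new segment. The local conditions are $b=\max\{0,b'\}$, $u\ge0$, $u\ge2\mu_j$ if $j\ge1$ (by Lemma~\ref{lem:segments}(b)), that $\theta_i$ is unchanged for $i\le j$, and, for each $i>j$ at $h'$,
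\begin{equation}\label{eq:fresh}
0\le\fl{u/(\tau\mu_i)}\le\rho,\qquad
\begin{cases}|\delta_i|\le1\text{ and }\theta_i=\sigma&\text{if the level is exposed at scale }i,\\ \theta_i=0\text{ or }\theta_i\delta_i\ge2&\text{otherwise.}\end{cases}
\end{equation}
Condition~\eqref{eq:fresh} can be read from the truncated values in place $\log(\tau\mu_i)$.

Again take $z=\overline z_\vin(h')$, and transform $\Psi_h$ into $\Psi_{h'}$ in three stages. First set the signs above $j$ to zero, which cannot decrease $\Psi$. Now $zA\le u$. Second, replace $b$ by $b'$. If they differ then $b=0$, so the first branch is the maximum, and $\Psi$ increases by exactly $b-b'$. Third, insert the new signs in increasing order of scale. Just before inserting $\theta_i$ we have $|X-\Delta|\le2\mu_{i-1}\le\tau\mu_i$. If the level is not exposed at scale $i$, then by~\eqref{eq:reading} the insertion lowers only the smaller branch. If it is exposed, then $|X|\le3\tau\mu_i$, so $\Psi$ drops by at most $3\tau\mu_i$. Hence $T-(b-b')\succeq-3\tau\mu_i$ at levels exposed in a new segment, and $T-(b-b')\succeq0$ at the others. Now integrate.

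{\em Lottery.} Since $u=0$, all scales restart at $h$, so~\eqref{eq:fresh} holds at $h$ for all $i$. Here the parties can identify the larger branch of $\Psi_h(\underline z_\vout)$. If the level is not exposed, every nonzero $\theta_i$ has the sign of $\Delta=-b$, which Bob announces, and so does $X$. If it is exposed at scale $i$, then $|\Delta|<2\tau\mu_i$ forces all higher signs to vanish, and $\sigma X\ge\mu_i/4-3\tau\mu_i>0$. Let $\Phi$ denote this branch. Separate applications of Lemma~\ref{lem:local} at $h$ and at each $h'$ give
\[
\Phi_h(\underline z_\vout)\succeq\psi_\vout(h)-\err(h),\qquad \psi_\vin(h')+\err(h')\succeq\Phi_{h'}(\overline z_\vin).
\]
Since $\bE[\Delta']=\Delta$, the difference $\bE[\Phi_{h'}(\overline z_\vin)]-\Phi_h(\underline z_\vout)$ is $A$ or $B$ times a nonnegative number known to Alice. As $A,B\succeq0$, we get $T\succeq0$.
\end{proof}

Next we show that every flag can be traced to an alarm.

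\begin{lemma}\label{lem:errors}
In every scenario, $\displaystyle\sum_h\Pr[h]\int\err(h)\preceq\frac{96JN}\rho\,Y$.
\end{lemma}
\begin{proof}
Suppose scale $i$ is flagged at $(h,\lambda)$. We claim that with $O(\log N)$ bits the parties can name a segment $\Sigma\in\{\Sigma_i,\Sigma_{i+1}\}$ with $\lambda\in\hat I_\Sigma$, and an alarm of $\Sigma$. Since $\theta_i=0$, we have $\lambda\in\hat I_{\Sigma_i}$. There are three cases.

First suppose $\theta_{i+1}=0$, so that~\eqref{eq:recursion} fails. Both $\hat u_i$ and $\hat u_{i+1}$ are congruent to $u$ modulo $\mu_i$, so~\eqref{eq:recursion} would hold if they were equal. Bob can learn their digits in places $\ge\log\mu_i$ from $O(\log N)$ bits. He names the lowest place $k$ where they differ, and Alice sends that digit of $u$. One of the two guesses is wrong in place $k$, which gives an alarm of its segment. (If $i=J$, it must be $\hat u_J$.)

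Next suppose $\theta_{i+1}\ne0$ and $\lambda\in\hat I_{\Sigma_{i+1}}$. Then $\Sigma_{i+1}$ is broken, and the scenario's test is an alarm of it.

Finally, suppose $\theta_{i+1}\ne0$ and $\lambda\notin\hat I_{\Sigma_{i+1}}$. Let $[\alpha,\beta)$ and $[\alpha_1,\beta_1)$ be the tie intervals of $\Sigma_i$ and $\Sigma_{i+1}$, with widths $\omega>0$ and $\omega_1$. If $\alpha_1\le\alpha+\phi\omega$ and $\beta_1\ge\beta-\phi\omega$, then
\[
\alpha_1-(i+1)\omega_1\le\alpha+\phi\omega-(i+1)(1-2\phi)\omega\le\alpha-i\omega,
\]
and symmetrically at the right end. This would give $\hat I_{\Sigma_i}\subseteq\hat I_{\Sigma_{i+1}}$, a contradiction. So $\alpha+p\omega\notin[\alpha_1,\beta_1)$ for some $p\in\{\phi,1-\phi\}$, which Bob names. Let $h_1=h_{\Sigma_{i+1}}$ end in the node $v$. By Lemma~\ref{lem:segments}(b), $h_1\in\Sigma_i$. It is not the root since $\omega>0$, so $v$ is checked. As $b_v$ is nondecreasing and right-continuous, $y(\Sigma_i,v,p)=b_v(\alpha+p\omega)$. By~\eqref{eq:reading},
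\[
|u_v-y(\Sigma_i,v,p)|>\tau\mu_{i+1}(h_1)\ge3M\mu_i(h_1).
\]
By~\eqref{eq:decoding}, the guess with $2^e=M\mu_i(h_1)$ is wrong. Alice sends $\fl{u_v/2^e}\le16ND\rho$, and Bob names a wrong digit. This is an alarm of $\Sigma_i$, and the claim follows.

By the claim, writing $[\,\cdot\,]$ for an indicator,
\[
\err(h)\preceq16\sum_{i=1}^J\mu_{i-1}(h)\,[\lambda\in\hat I_{\Sigma_i}]\,\al(\Sigma_i).
\]
Integrate over levels and sum over paths. For each $\Sigma$, Bob's factor is at most $|\hat I_\Sigma|\le3J\omega_\Sigma$. Alice's factor is $\rho^{i(\Sigma)-1}$ times $\sum_{h\in\Sigma}\Pr[h]\mu_0(h)\le2N\Pr[h_\Sigma]g(h_\Sigma)$, since $g$ is a martingale and paths have fewer than $N$ steps. Increasing one party's nonnegative factor preserves $\preceq$.
\end{proof}

The last lemma collects the gain from breaking a tie in both directions.

\begin{lemma}\label{lem:gains}
$\displaystyle\sum_{\text{\rm scenarios}}\ \sum_h\Pr[h]\int G(h)\succeq\frac{\phi\eta}{4D}\,Y$.
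\end{lemma}
\begin{proof}
Fix a test $(i,v,p,e,k)$, and let $G^+$ and $G^-$ be the drift terms in its two scenarios. Suppose the test is an alarm of $\Sigma$. Alice picks $h\in\Sigma$ ending in $v$ with $M\mu_i(h)=2^e$, and takes $\mathcal T$ from Lemma~\ref{lem:segments}(c). Let $y=y(\Sigma,v,p)$. Bob picks disjoint sets $C_1,C_2\subseteq I_\Sigma$, each of measure $\phi\omega_\Sigma$, on which $b_v$ is smallest and largest respectively. We claim that at each $\tilde h\in\mathcal T$, for $\lambda_1\in C_1$ and $\lambda_2\in C_2$,
\begin{equation}\label{eq:gain}
G^+(\lambda_1)+G^-(\lambda_1)+G^+(\lambda_2)+G^-(\lambda_2)\succeq\tfrac12\eta\,\mu_i(\tilde h).
\end{equation}

Give Bob the additional numbers $y$ and $\tilde y=2^e\fl{\dec_e(u,y)/2^e}$. We impose the following local conditions.
\begin{itemize}
\item $b(\lambda_1)\le y\le b(\lambda_2)$ and $|\tilde y-y|\le2\cdot2^e$.
\item $\tilde y$ is a multiple of $2^e$ that agrees with $u$ in places $e$ and $e+1$ but not in place $k$.
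\item At each of the two levels, the remembered signs in the two scenarios agree except at scale $i$, where they are $1$ and $-1$.
\end{itemize}
The second condition gives $|u-\tilde y|>3\cdot2^e$, so $|u-y|>2^e$. Also $2^e=M\mu_i(h)\ge2\mu_i(\tilde h)$, by the definition of $\mathcal T$. Hence $|\Delta|>2\mu_i(\tilde h)$ at one of the two levels. Consider that level.

For all but finitely many $z\le\mu_0$, the rate $-d\Psi/dz$ is $A$ if $X>0$ and $B$ if $X<0$. This rate is at least $\rho^i$ in one of the two scenarios. Otherwise, the scenario with $\theta_i=1$ would have $X>0$ and no sign $-1$ above scale $i$, and the other would have $X<0$ and no sign $1$ above scale $i$. All signs above $i$ would then vanish, so $|X-\Delta|\le2\mu_i$ in both scenarios, and $X$ could not take opposite signs. Integrating the rate from $\overline z_\vout$ to $\underline z_\vin$ and using~\eqref{eq:drift} gives $G^++G^-\ge\eta\mu_i/2$ at this level. At the other level, $G^++G^-\ge0$. Lemma~\ref{lem:local} now gives~\eqref{eq:gain}.

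Average~\eqref{eq:gain} over $C_1\times C_2$, multiply by $\phi\omega_\Sigma\Pr[\tilde h]$, and sum over $\mathcal T$. For all other levels and paths in $\Sigma$, use $G\succeq0$. By Lemma~\ref{lem:segments}(c),
\[
\sum_{h\in\Sigma}\Pr[h]\int(G^++G^-)\succeq\frac{\phi\eta}{4D}\,\omega_\Sigma\,\rho^i\Pr[h_\Sigma]\,g(h_\Sigma).
\]
When the test is not an alarm of $\Sigma$, the left side is $\succeq0$, and it is easy to tell which case holds. Sum over the segments of scale $i$, which partition the paths, and then over all tests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a scenario. Integrate the first three relations of Lemma~\ref{lem:steps} over levels, weight all four by $\Pr[h]$, and sum over paths. Every $\psi_\vin(h)$ and $\psi_\vout(h)$ cancels, and each $\err(h)$ appears with total weight $4\Pr[h]$. Keeping the drift terms and using~\eqref{eq:prices}, we obtain
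\[
\gap\succeq\sum_h\Pr[h]\Bigl(\int G(h)-\mathrm{loss}(h)-4\int\err(h)\Bigr).
\]
Now sum over the $\Omega$ scenarios. A segment $\Sigma$ is broken in exactly $2\al(\Sigma)$ of them, and $\mu_i\le2\rho^ig$, so the total loss is $\preceq12\tau Y$. By Lemmas~\ref{lem:errors} and~\ref{lem:gains},
\[
\Omega\cdot\gap\succeq\Bigl(\frac{\phi\eta}{4D}-12\tau-\frac{384\,\Omega JN}\rho\Bigr)Y.
\]
The coefficient is positive by~\eqref{eq:parameters}, and $Y\succeq0$. Hence $\gap\succeq0$, and~\eqref{eq:lp} is the required formulation.
\end{proof}

\section{Future Research}

Our formulation is far too large to use in practice, and its equations are defined implicitly by~\eqref{eq:lp}. An explicit formulation of low degree would let standard solvers handle participation constraints together with budgets and other side constraints.

The size also depends on the number of bits $L$, since the construction works digit by digit. For ordinary MDPs the size depends only on $n$ and $m$. We do not know whether this is possible under participation constraints. A lower bound would have to use environments whose numbers have superpolynomially many bits.

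Finally, the drift in~\eqref{eq:drift} is spread over a bounded number of steps. It remains open whether an exact polynomial-size formulation exists for infinite horizons when the principal and the agent share a discount factor.

\end{document}
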